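\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\re}{\operatorname{Re}}

\title{Positive stabilization of one-dimensional diffusion systems\\
by first-order output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a convection-diffusion-reaction equation on an interval, with
continuous time-independent coefficients, Neumann or Robin control at one end
and point observation at the other. We determine the largest stability margin
that a linear time-invariant compensator, started at rest, can achieve while
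keeping the state nonnegative for every nonnegative initial state. This margin
is the smaller of the two principal eigenvalues obtained by imposing a
Dirichlet condition at the actuator or at the sensor. It is always attained by
an explicit compensator of order one. For the pure diffusion system with
diffusivity $D_a$ and length $L$, it equals $\pi^2D_a/(4L^2)$, a value that the
feedback laws of Piengeon and Winkin approach only as their gains become
unbounded. In that case no input that preserves nonnegativity does better, and
exactly one first-order compensator is optimal. The design also applies to the
finite difference model of that system with at least four grid points, and the
resulting compensators converge.
\end{abstract}

\section{Introduction}
The state of a diffusion model is typically a concentration, a density or an
absolute temperature, so a controller must not drive it below zero. Systems
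with this kind of sign constraint are the subject of positive systems theory;
see \cite{Farina} in finite dimensions and \cite{Batkai} for semigroups. The
constraint is especially demanding when the sensor and the actuator are far
apart. To stabilize a rod one has to remove heat, but the heat detected by the
sensor may not yet have reached the actuator.

The closest earlier work is that of Piengeon and Winkin \cite{PW}, which builds
on \cite{DW} and concerns the pure diffusion system
\begin{equation}\label{eq:pure}
x_t=D_ax_{zz},\qquad -x_z(0,t)=u(t),\qquad x_z(L,t)=0,\qquad y(t)=x(L,t).
\end{equation}
They prove that the state feedback $u=\kappa x(0,t)$ can positively stabilize
\eqref{eq:pure} with margin $\alpha>0$ if, and only if,
$\alpha<\pi^2D_a/(4L^2)$. The least gain is
\begin{equation}\label{eq:kappa}
|\kappa_*|=\sqrt{\alpha/D_a}\,\tan\bigl(L\sqrt{\alpha/D_a}\bigr),
\end{equation}
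which blows up at the threshold. When only $y$ is measured, they add an
infinite-dimensional observer, whose margin has the same strict bound. They
show that the plant and the observer then cannot form a stable positive system,
in line with \cite{Rami,Binid}, and give sufficient conditions on the initial
estimation error for the plant state to remain nonnegative. They propose
convection-diffusion-reaction systems with more general boundary conditions as
future work.

For finite-dimensional discrete-time plants, Ohlin, Rantzer and Tegling
\cite{ORT} obtain positive stabilization from full-order lower and upper
observers. Guidotti and Merino \cite{GM} showed that a static feedback across
the rod preserves positivity only if it has the destabilizing sign.
Finite-dimensional observer-based controllers for parabolic equations are
designed in \cite{KF,LP}, with no constraint on the sign of the state. We are
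not aware of an earlier finite-dimensional output feedback that positively
stabilizes \eqref{eq:pure}.

Our aim is to find the best margin over all linear time-invariant compensators
started at rest, and the least order needed to reach it. We do so for a general
one-dimensional convection-diffusion-reaction system with the actuator and the
sensor at opposite ends. Let $\lambda_1$ and $\mu_1$ be its principal decay
rates when a Dirichlet condition is imposed at the actuator and at the sensor,
respectively, and let $\alpha_*=\min\{\lambda_1,\mu_1\}$.

The contributions are the following. First, a compensator preserves
nonnegativity if, and only if, a single scalar transfer function is completely
monotone (Proposition~\ref{prop:criterion}). It follows that no such
compensator has a margin larger than $\alpha_*$ (Theorem~\ref{thm:limits}).
Second, and this is the main result, the margin $\alpha_*$ is always attained
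by an explicit compensator of order one (Theorem~\ref{thm:main}). We also
determine exactly which initial compensator states preserve nonnegativity.
Third, for \eqref{eq:pure} we have $\alpha_*=\pi^2D_a/(4L^2)$, and the
compensator is
\begin{equation}\label{eq:explicit}
\dot\xi=-5\alpha_*\xi+y,\qquad u=\frac{\pi}{2L}\,(y-8\alpha_*\xi),\qquad
\xi(0)=0 .
\end{equation}
It is the only first-order compensator that preserves nonnegativity with this
margin (Theorem~\ref{thm:pure}). Thus the threshold of \cite{PW} is reached
from the measured output alone, with finite gain and one scalar state. The same
holds for the threshold of the discretized model (Theorem~\ref{thm:discrete}).

Several ideas in the proofs come from elsewhere. Testing against a Dirichlet
eigenfunction is a familiar device in control under positivity constraints
\cite{LTZ,PZ}. Complete monotonicity, and its relation to the ordering of poles
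and zeros, is used for externally positive systems in \cite{Ball,TDJ}. The
dominance of assigned real roots has been studied for delay equations
\cite{BBN}. The renewal-type factorization in Lemma~\ref{lem:factor} was
suggested by the link between real characteristic roots and positive solutions
of such equations \cite{GL}.

Section~\ref{sec:model} presents the system and the discretized model.
Section~\ref{sec:admissible} characterizes the compensators that preserve
nonnegativity, and Section~\ref{sec:design} constructs the optimal one.
Section~\ref{sec:conclusion} concludes, and the Appendix contains the
computations for the discretized model.

We use the following notation. A hat denotes the Laplace transform in time, and
$\mathbf e_j$ is the $j$-th canonical vector of $\R^n$. The divided difference
of $f$ at the nodes $t_0,\dots,t_j$, possibly repeated, is $f[t_0,\dots,t_j]$.
If $r$ is affine with slope $r'$, Leibniz's rule \cite{deBoor} reads
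\begin{equation}\label{eq:leibniz}
(rf)[t_0,\dots,t_j]=r(t_0)f[t_0,\dots,t_j]+r'f[t_1,\dots,t_j].
\end{equation}
We write $f\in\CM(\sigma)$ if $f$ is completely monotone on $(\sigma,\infty)$,
that is, $(-1)^jf^{(j)}\ge0$ there for all $j\geq 0$. We write $f\in\CM$ if
this holds for some $\sigma$. The following facts are classical \cite{Widder}.
The class $\CM(\sigma)$ is closed under sums, products and pointwise limits. By
Bernstein's theorem, it consists of the Laplace transforms, convergent for
$s>\sigma$, of positive measures on $[0,\infty)$. Its members therefore extend
holomorphically to $\re s>\sigma$, with $|f(s)|\le f(\re s)$, and a Laplace
transformable function is nonnegative a.e.\ if, and only if, its transform is
in $\CM$. By Landau's theorem, a function in $\CM$ that is meromorphic on
$\mathbb C$ and has no pole in $(\sigma,\infty)$ belongs to $\CM(\sigma)$.

\section{Model description}\label{sec:model}
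\subsection{Diffusion system}
Let $a\in C^1[0,L]$ and $\rho\in C[0,L]$ be positive, with $a(0)=1$. Let
$c\in C[0,L]$ be real and let $\theta_0,\theta_L\in\R$. Set
\[
\cL w=\rho^{-1}(aw')'+cw,\qquad B_0w=-w'(0)+\theta_0w(0),\qquad
B_Lw=a(L)\bigl(w'(L)+\theta_Lw(L)\bigr).
\]
We study the system
\begin{equation}\label{eq:plant}
x_t=\cL x,\qquad B_0x=u,\qquad B_Lx=0,\qquad y(t)=x(L,t),\qquad x(\cdot,0)=x_0 .
\end{equation}
Every equation $x_t=D(z)x_{zz}-V(z)x_z+c(z)x$ with continuous coefficients and
$D>0$ has this form, with $a=\exp(-\int_0^zV/D)$ and $\rho=a/D$. System
\eqref{eq:pure} corresponds to $a=1$, $\rho=1/D_a$ and
$c=\theta_0=\theta_L=0$.

The state space is $X=\mathrm L^2(0,L)$, with
$\langle w_1,w_2\rangle=\int_0^L\rho w_1w_2$. On $\mathrm H^1(0,L)$ define
\[
\fa(w_1,w_2)=\int_0^L(aw_1'w_2'-\rho cw_1w_2)
+\theta_0w_1(0)w_2(0)+a(L)\theta_Lw_1(L)w_2(L).
\]
For $w_1\in\mathrm H^2(0,L)$, integration by parts gives
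\begin{equation}\label{eq:green}
\langle\cL w_1,w_2\rangle+\fa(w_1,w_2)=w_2(0)B_0w_1+w_2(L)B_Lw_1 .
\end{equation}
For $x_0\in X$ and $u\in\mathrm L^2_{\rm loc}[0,\infty)$, system
\eqref{eq:plant} has a unique weak solution
$x\in C([0,\infty);X)\cap\mathrm L^2_{\rm loc}([0,\infty);\mathrm H^1)$, which
satisfies
\begin{equation}\label{eq:weak}
\tfrac{d}{dt}\langle x,w\rangle+\fa(x,w)=u\,w(0),\qquad w\in\mathrm H^1(0,L).
\end{equation}
For all large $\sigma$, $e^{-\sigma t}u\in\mathrm L^2(0,\infty)$ implies
$e^{-\sigma t}x\in\mathrm L^2(0,\infty;\mathrm H^1)$; see \cite{DL}. The trace
at the actuator is denoted by $v(t)=x(0,t)$.

For $s\in\mathbb C$, let $\varphi,\chi,\psi$ be the solutions of $\cL w=sw$
such that
\[
\varphi(L)=1,\ B_L\varphi=0;\qquad \chi(0)=1,\ B_0\chi=0;\qquad
\psi(0)=0,\ \psi'(0)=1 .
\]
They define four characteristic functions of $s$. The zeros of each function
are the negatives of the eigenvalues of $-\cL$ under the boundary conditions
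listed below. Eigenvalues are numbered increasingly from $j=1$.
\begin{center}
\begin{tabular}{l|c|c|c}
function & condition at $0$ & condition at $L$ & eigenvalues\\ \hline
$N=B_0\varphi$ & $B_0w=0$ & $B_Lw=0$ & $\nu_j$\\
$P=\varphi(0)$ & $w(0)=0$ & $B_Lw=0$ & $\lambda_j$\\
$Q=\chi(L)$ & $B_0w=0$ & $w(L)=0$ & $\mu_j$\\
$S=\psi(L)$ & $w(0)=0$ & $w(L)=0$ & $\delta_j$
\end{tabular}
\end{center}
We use the following facts from regular Sturm--Liouville theory \cite{Zettl}.
First eigenfunctions do not vanish in $(0,L)$, and $\varphi(\cdot,s)>0$ for
$s>-\lambda_1$. The eigenvalues interlace:
\begin{equation}\label{eq:interlace}
\nu_j<\lambda_j<\nu_{j+1},\quad \nu_j<\mu_j<\nu_{j+1},\quad
\lambda_j<\delta_j<\lambda_{j+1},\quad \mu_j<\delta_j<\mu_{j+1}.
\end{equation}
The four functions are entire of order at most $1/2$, have simple zeros, and
are positive for large real $s$. Hadamard's theorem thus gives, for any
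$s_0>-\nu_1$,
\begin{equation}\label{eq:product}
N(s)=N(s_0)\prod_j\frac{s+\nu_j}{s_0+\nu_j},\qquad N(s_0)>0,
\qquad\text{and likewise for }P,\ Q,\ S.
\end{equation}
Comparing Cauchy data at $0$ shows that $\varphi=P\chi-N\psi$. At $z=L$ this
becomes
\begin{equation}\label{eq:det}
PQ-NS=1 .
\end{equation}
The transfer function from $u$ to $y$ is $1/N$. Finally, set
\[
\alpha_*=\min\{\lambda_1,\mu_1\},\qquad
\Theta(t)=\begin{cases}e^{-\alpha_*t}&\text{if }\lambda_1\ne\mu_1,\\
(1+t)e^{-\alpha_*t}&\text{if }\lambda_1=\mu_1.\end{cases}
\]

\subsection{Approximate model}
Let $n\ge4$ and $h=L/(n-1)$. The finite difference model of \eqref{eq:pure}
used in \cite{DW,PW} is
\begin{equation}\label{eq:disc}
\dot x=A^{(n)}x+\frac{D_a}{h}\,\mathbf e_1u,\qquad y=x_n,\qquad x\in\R^n .
\end{equation}
Here $(h^2/D_a)A^{(n)}$ is tridiagonal, with diagonal $(-1,-2,\dots,-2,-1)$ and
ones next to the diagonal. For this model we put $v=x_1$ and let $hN$ be the
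determinant of $(h^2/D_a)(sI-A^{(n)})$. We let $P$, $Q$ and $S/h$ be the
principal minors of that matrix obtained by deleting the first index, the last
index, and both. These polynomials satisfy
\eqref{eq:interlace}--\eqref{eq:det}, with finitely many zeros; see the
Appendix. Lemmas~\ref{lem:cm}, \ref{lem:design} and \ref{lem:factor} use
nothing else, so they hold for both models. If $n=4$, we set $\delta_3=\infty$.

\section{Output feedbacks that preserve nonnegativity}\label{sec:admissible}
A \emph{compensator} is a function $K$ that is holomorphic and bounded on some
right half-plane and real on the real axis. It acts through $\hat u=-K\hat y$.
This describes any well-posed linear time-invariant controller started at rest,
of finite or infinite dimension. The \emph{order} of $K$ is its degree if $K$
is rational, and $\infty$ otherwise.

By \eqref{eq:product}, $|N(s)|\ge N(\re s)\to\infty$ as $\re s\to\infty$. Hence
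$1+K/N$ has a bounded inverse on a right half-plane. By the Paley--Wiener
theorem, the closed loop has a unique solution with
$e^{-\sigma t}u\in\mathrm L^2(0,\infty)$, for a large $\sigma$ that does not
depend on $x_0$.

We call $K$ \emph{admissible} if $x_0\ge0$ implies $x(\cdot,t)\ge0$ for all
$t\ge0$. As in \cite[Section 5.2]{PW}, only the plant state is constrained. For
$\alpha\in\R$, the design problem $\mathbf O_\alpha$ is
\begin{align*}
\min_K\quad&\text{order of }K,\\
\text{s.t.}\quad&K\text{ is admissible},\\
&\|x(t)\|=O(e^{-\beta t})\text{ for all }\beta<\alpha\text{ and all }x_0\ge0 .
\end{align*}
When the last condition holds, we say that $K$ has \emph{margin} $\alpha$.

The first lemma reduces the state constraint to a constraint on $v$.

\begin{lem}\label{lem:trace}
Let $x$ solve \eqref{eq:plant} for some $u\in\mathrm L^2_{\rm loc}[0,\infty)$
and some $x_0\ge0$. Then $x\ge0$ if, and only if, $v\ge0$ a.e. Moreover, with
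$\phi=\psi(\cdot,-\lambda_1)$, the function $m(t)=\langle x(t),\phi\rangle$
satisfies
\begin{equation}\label{eq:moment}
m(t)=e^{-\lambda_1t}m(0)+\int_0^te^{-\lambda_1(t-\tau)}v(\tau)\,d\tau .
\end{equation}
\end{lem}
\begin{proof}
Necessity is clear. If $v\ge0$, the negative part $x^-$ vanishes at $z=0$.
Using it as a test function gives
$\frac12\frac d{dt}\|x^-\|^2=-\fa(x^-,x^-)\le-\nu_1\|x^-\|^2$, so $x^-=0$.

The function $\phi$ is the first eigenfunction of the second problem in the
table. It is positive on $(0,L)$, with $\phi(0)=0$, $B_0\phi=-1$ and
$B_L\phi=0$. By \eqref{eq:green}, $\fa(x,\phi)=\lambda_1m-v$. Then
\eqref{eq:weak} gives $\dot m=-\lambda_1m+v$.
\end{proof}

Let $A^\circ$ be the operator $\cL$ with the boundary conditions $B_0w=0$ and
$w(L)=0$. It is self-adjoint and generates a positive semigroup. Put
$x^\circ(t)=e^{tA^\circ}x_0$ and, for $s>-\mu_1$,
\[
V_0(s)=\hat x^\circ(0,s),\qquad
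V_1(s)=-B_L\hat x^\circ(\cdot,s)=-a(L)\,\hat x^\circ_z(L,s).
\]
If $x_0\ge0$, then
$(-1)^j\partial_s^j\hat x^\circ=j!\,(s-A^\circ)^{-j-1}x_0$ is a nonnegative
$C^1$ function that vanishes at $L$. Hence $V_0,V_1\in\CM(-\mu_1)$.

\begin{prop}\label{prop:criterion}
Let $K$ be a compensator and set
\begin{equation}\label{eq:H}
H=\frac{1-KS}{N+K}=\frac{PQ}{N+K}-S .
\end{equation}
In closed loop,
\begin{equation}\label{eq:v}
\hat v=V_0+HV_1 .
\end{equation}
The compensator $K$ is admissible if, and only if, $H\in\CM$.
\end{prop}
\begin{proof}
The two expressions of $H$ agree by \eqref{eq:det}. Take $s$ real and large.
Applying \eqref{eq:green} to $\chi$ and $\varphi$ in both orders gives
$B_L\chi=N$. The function $w=\hat x-\hat x^\circ$ satisfies $\cL w=sw$,
$B_0w=\hat u$ and $B_Lw=V_1$. So $w=(\hat u\varphi+V_1\chi)/N$, and its values
at the two ends give
\begin{equation}\label{eq:ends}
N\hat y=\hat u+QV_1,\qquad N(\hat v-V_0)=P\hat u+V_1 .
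\end{equation}
With $\hat u=-K\hat y$ we get $\hat y=QV_1/(N+K)$. Then, by \eqref{eq:det},
\[
\hat v-V_0=\frac{N+K-KPQ}{N(N+K)}\,V_1=HV_1 .
\]
If $H\in\CM$ and $x_0\ge0$, then $\hat v\in\CM$. Hence $v\ge0$, and $x\ge0$ by
Lemma~\ref{lem:trace}.

Conversely, let $K$ be admissible. For any solution $w$ of $\cL w=sw$, formula
\eqref{eq:green} gives $\langle x_0,w\rangle=V_0B_0w+V_1w(L)$. Choosing
$w=\chi$ and $w=\psi$, we find
\[
V_1=\langle x_0,\chi\rangle/Q,\qquad V_0=SV_1-\langle x_0,\psi\rangle .
\]
Let $\rho x_0$ be $1/\varepsilon$ on $(L-\varepsilon,L)$ and zero elsewhere. As
$\varepsilon\to0$, we have $V_1\to1$ and $V_0\to0$, so $\hat v\to H$ pointwise.
All these functions $\hat v$ belong to one class $\CM(\sigma)$. Therefore so
does $H$.
\end{proof}

The criterion yields the following limits on performance.

\begin{thm}\label{thm:limits}
Let $x_0\ge0$ and $x_0\ne0$.

$\alpha$) For any input $u\in\mathrm L^2_{\rm loc}[0,\infty)$ such that
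$x\ge0$, there is $\varepsilon>0$ with
$\|x(t)\|\ge\varepsilon e^{-\lambda_1t}$ for all $t\ge0$.

$\beta$) The compensator $K_*=1/S$ is admissible. If $x_*$ is its trajectory
and $x$ is that of any admissible compensator, both starting from $x_0$, then
$x\ge x_*\ge0$. Moreover, $\|x(t)\|\ge\varepsilon\Theta(t)$ for some
$\varepsilon>0$ and all $t\ge0$.

$\gamma$) No admissible compensator of order zero has a margin larger than the
open-loop margin $\nu_1$.
\end{thm}
\begin{proof}
$\alpha$) This follows from \eqref{eq:moment}, since $v\ge0$ and $m(0)>0$.

$\beta$) By \eqref{eq:product}, $1/S$ is bounded on a right half-plane. It
gives $H=0$, so it is admissible. The difference $x-x_*$ solves
\eqref{eq:plant} with zero initial state and some input. Its trace at $0$ has
the transform $HV_1\in\CM$. Hence $x\ge x_*$ by Lemma~\ref{lem:trace}.

Also, $v(t)\ge x^\circ(0,t)\ge0$ a.e., by \eqref{eq:v}. With
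$\chi_1=\chi(\cdot,-\mu_1)$, the eigenfunction expansion of $x^\circ$ gives
\[
e^{\mu_1t}x^\circ(0,t)\longrightarrow
\langle x_0,\chi_1\rangle/\|\chi_1\|^2>0\qquad(t\to\infty).
\]
So $v(t)$ is at least a positive multiple of $e^{-\mu_1t}$ for large $t$. By
\eqref{eq:moment}, $m$ is then at least a positive multiple of $\Theta$.

$\gamma$) Let $K=-k$ be constant. If $k<0$, then $H=(1+kS)/(N-k)$ is negative
for large $s$, so $K$ is not admissible. If $k\ge0$, there is $s\ge-\nu_1$ with
$N(s)=k$. Then $e^{st}\varphi(\cdot,s)$ is a positive closed-loop trajectory.
\end{proof}

\begin{rem}
$\alpha$) For the heat equation, the sign condition in part $\gamma$ is due to
\cite{GM}.

$\beta$) For \eqref{eq:pure}, the observer-based law of \cite{PW} with feedback
gain $\kappa<0$, observer gain $\gamma<0$ and zero initial estimate is the
compensator $\kappa\gamma/(N-\kappa P-\gamma Q+\kappa\gamma S)$. It tends to
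$K_*$ as $\kappa,\gamma\to-\infty$. Both have infinite order. Since $x_*$ is
the smallest trajectory, $K_*$ minimizes every cost that increases with the
state, among all admissible compensators.
\end{rem}

\section{First-order positive stabilization}\label{sec:design}
\subsection{Optimal compensator}
We now look for a controller of the form
\begin{equation}\label{eq:controller}
\dot\xi=-b\xi+y,\qquad u=ky-\ell\xi,\qquad \xi(0)=\xi_0 .
\end{equation}
For $\xi_0=0$, it is the compensator $K=r/q$, where $q(s)=s+b$ and
$r(s)=\ell-kq(s)$. Set
\[
E=qN+r,\qquad F=q-rS .
\]
By \eqref{eq:H} and \eqref{eq:det},
\begin{equation}\label{eq:EF}
H=F/E,\qquad SE+F=qPQ .
\end{equation}
The idea is to make $K$ interpolate $K_*=1/S$ at the three nodes
\[
s_1=-\lambda_1,\qquad s_2=-\mu_1,\qquad s_3=-\lambda_2 .
\]
The first two nodes may coincide. Let $\Pi(s)=(s-s_1)(s-s_2)(s-s_3)$. The
parameters are
\begin{equation}\label{eq:params}
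\begin{gathered}
\eta=\frac{S[s_2,s_3]\,S(s_1)-S[s_1,s_2]\,S(s_3)}{s_1-s_3},\qquad
k=\frac{S[s_1,s_2,s_3]}{\eta},\\
b=\lambda_2+\frac{S[s_1,s_2]\,S(s_3)}{\eta},\qquad
\ell=\frac{S[s_1,s_2]}{\eta}-k(\lambda_2-b).
\end{gathered}
\end{equation}
The analysis uses the functions
\[
f(s)=\frac{(s+\delta_1)(s+\delta_2)}{S(s)},\qquad
g(s)=\frac{(s+\nu_1)(s+\nu_2)}{N(s)} .
\]
They are holomorphic and have no zeros on $\re s>-\nu_3$, and this half-plane
contains the three nodes.

\begin{lem}\label{lem:cm}
$\alpha$) The functions $f$, $g$ and $g/f$ belong to $\CM(-\nu_3)$. The
functions $1/Q$ and $S/Q$ belong to $\CM(-\mu_1)$.

$\beta$) If $w\in\CM(\sigma)$ and $t_1,\dots,t_j>\sigma$, then
$s\mapsto(-1)^jw[t_1,\dots,t_j,s]$ belongs to $\CM(\sigma)$.
\end{lem}
\begin{proof}
$\alpha$) By \eqref{eq:product}, each function is a limit of finite products of
positive constants and of factors
\[
\frac1{s+p}\qquad\text{or}\qquad
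\frac{s+\tilde p}{s+p}=1+\frac{\tilde p-p}{s+p}\quad\text{with }\tilde p>p .
\]
For $g/f$ we pair $\delta_j$ with $\nu_j$, $j\ge3$. For $S/Q$ we pair
$\delta_j$ with $\mu_j$. The required inequalities are in
\eqref{eq:interlace}.

$\beta$) By the Hermite--Genocchi formula \cite{deBoor}, $w[t_1,\dots,t_j,s]$
is the integral of $w^{(j)}(\tau_0s+\tau_1t_1+\dots+\tau_jt_j)$ over the
simplex $\tau_i\ge0$, $\sum_i\tau_i=1$. It suffices to differentiate under the
integral sign.
\end{proof}

\begin{lem}\label{lem:design}
The parameters \eqref{eq:params} are well defined and satisfy
\[
k>0,\qquad \ell>0,\qquad \lambda_1<b<\lambda_2,\qquad
r>0\ \text{ on }(-\infty,s_1].
\]
Moreover, $F/\Pi$ and $E/\Pi$ are entire.
\end{lem}
\begin{proof}
By \eqref{eq:interlace}, $-\delta_2<s_3<-\delta_1<\min\{s_1,s_2\}$. Thus
$S(s_1),S(s_2)>0>S(s_3)$, and so $S[s_2,s_3]>0$. By \eqref{eq:product}, $S'>0$
on $(-\delta_1,\infty)$, and so $S[s_1,s_2]>0$. Hence $\eta>0$.

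Write $S=(s+\delta_1)\tilde S$. On $(-\delta_2,\infty)$, the function
$\tilde S$ is a product of positive increasing affine factors. Therefore
$\tilde S'>0$ and $\tilde S''\ge0$ there, and \eqref{eq:leibniz} gives
\[
S[s_1,s_2,s_3]=(s_1+\delta_1)\tilde S[s_1,s_2,s_3]+\tilde S[s_2,s_3]>0 .
\]
This proves $k>0$.

The definitions of $\ell$ and $k$ say that
$\eta r(s)=S[s_1,s_2]-S[s_1,s_2,s_3](s-s_3)$. Hence
\[
\eta r(s_3)=S[s_1,s_2],\qquad \eta r(s_1)=S[s_2,s_3]>0 .
\]
Since $r$ decreases, it is positive on $(-\infty,s_1]$. The definition of $b$
says that $q(s_3)=r(s_3)S(s_3)$. The definition of $\eta$ then gives
$q(s_1)=r(s_1)S(s_1)$. So $q(s_3)<0<q(s_1)$, which means
$\lambda_1<b<\lambda_2$. It follows that $\ell=r(-b)>0$.

We have shown that $F(s_1)=F(s_3)=0$. By \eqref{eq:leibniz},
\[
F[s_3,s_1,s_2]=-r(s_3)S[s_1,s_2,s_3]+kS[s_1,s_2]=0 .
\]
Thus $F/\Pi$ is entire. The function $PQ/\Pi$ is entire too, and $S$ does not
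vanish at the nodes. By \eqref{eq:EF}, $E/\Pi$ is entire.
\end{proof}

The next lemma is the key step. It gives both the positivity of the closed loop
and the location of its remaining poles.

\begin{lem}\label{lem:factor}
With the parameters \eqref{eq:params}, $H\in\CM(-\nu_2)$. The zeros of $E$ in
$\re s\ge-\nu_2$, counted with multiplicity, are exactly $s_1$ and $s_2$.
\end{lem}
\begin{proof}
If a holomorphic function $w$ vanishes at the nodes, counted with multiplicity,
then $w(s)/\Pi(s)=w[s_1,s_2,s_3,s]$. By Lemma~\ref{lem:design}, this applies to
\[
Ff=qf-r\,(s+\delta_1)(s+\delta_2)\qquad\text{and}\qquad
Eg=q\,(s+\nu_1)(s+\nu_2)+rg .
\]
The third divided difference of a cubic polynomial is its leading coefficient.
Using \eqref{eq:leibniz}, with $s_3$ as first node for $qf$ and $s_1$ as first
node for $rg$, we obtain
\[
\frac{Ff}{\Pi}=U,\qquad \frac{Eg}{\Pi}=1-M,
\]
where
\begin{align*}
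U(s)&=k+q(s_3)\,f[s_1,s_2,s_3,s]+f[s_1,s_2,s],\\
M(s)&=-r(s_1)\,g[s_1,s_2,s_3,s]+k\,g[s_2,s_3,s].
\end{align*}
Since $k>0$, $q(s_3)<0$ and $r(s_1)>0$, Lemma~\ref{lem:cm} shows that
$U,M\in\CM(-\nu_3)$.

Now evaluate at $s=-\nu_2$, which lies in $(s_3,\min\{s_1,s_2\})$. There $N=0$,
so $E=r>0$. Also $g>0$ and $\Pi>0$ at that point. Hence $M(-\nu_2)<1$, and
\[
|M(s)|\le M(\re s)\le M(-\nu_2)<1\qquad\text{for }\re s\ge-\nu_2 .
\]
On this half-plane, $E=\Pi(1-M)/g$ therefore has the same zeros as $\Pi$,
namely $s_1$ and $s_2$. Finally,
\[
H=\frac FE=U\cdot\frac gf\cdot\sum_{j\ge0}M^j\in\CM(-\nu_2).\qedhere
\]
\end{proof}

On $X\times\R$, the closed loop \eqref{eq:plant}, \eqref{eq:controller} is
governed by the operator $\cA(x,\xi)=(\cL x,\,x(L)-b\xi)$. Its domain consists
of the pairs in $\mathrm H^2(0,L)\times\R$ with $B_0x=kx(L)-\ell\xi$ and
$B_Lx=0$. The operator $-\cA$ is associated with the form
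\[
\bigl((x,\xi),(w,\zeta)\bigr)\mapsto
\fa(x,w)-\bigl(kx(L)-\ell\xi\bigr)w(0)+\bigl(b\xi-x(L)\bigr)\zeta
\]
on $\mathrm H^1(0,L)\times\R$. This form is continuous. It is coercive after a
shift, because $\|w\|_\infty^2\le\varepsilon\|w'\|^2+C_\varepsilon\|w\|^2$ for
every $\varepsilon>0$. So $\cA$ has compact resolvent and generates an analytic
semigroup $T(t)$, whose trajectories are the weak solutions of the closed loop
\cite{DL}.

\begin{thm}\label{thm:main}
Consider system \eqref{eq:plant} with the controller \eqref{eq:controller},
\eqref{eq:params}.

$\alpha$) The plant state is nonnegative for all $x_0\ge0$ if, and only if,
$\xi_0\le0$.

$\beta$) The semigroup $T(t)$ has growth bound $-\alpha_*$, and
$\|T(t)\|\le\Gamma\,\Theta(t)$ for some $\Gamma>0$ and all $t\ge0$.

$\gamma$) Problem $\mathbf O_\alpha$ is feasible if, and only if,
$\alpha\le\alpha_*$. Its optimal value is $0$ if $\alpha\le\nu_1$, and $1$ if
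$\nu_1<\alpha\le\alpha_*$.

In particular, some admissible compensator stabilizes \eqref{eq:plant}
exponentially if, and only if, $\lambda_1>0$ and $\mu_1>0$. In that case the
first-order controller does so with the largest possible margin.
\end{thm}
\begin{proof}
$\alpha$) If $\xi_0=0$ and $x_0\ge0$, then $v\ge0$ by
Proposition~\ref{prop:criterion} and Lemma~\ref{lem:factor}. If $x_0=0$, then
$N\hat y=\hat u=-(r\hat y+\ell\xi_0)/q$ and $\hat v=P\hat y$. By \eqref{eq:EF},
\begin{equation}\label{eq:xi0}
\hat v=-\ell\xi_0\,\frac PE,\qquad
\frac PE=\frac1q\Bigl(\frac SQ+\frac HQ\Bigr).
\end{equation}
By Lemmas~\ref{lem:cm} and \ref{lem:factor}, $P/E$ is a nonzero element of
$\CM$. Thus $\xi_0\le0$ and $x_0\ge0$ give $v\ge0$ by superposition, and
$x\ge0$ by Lemma~\ref{lem:trace}. On the other hand, if $\xi_0>0$ and $x_0=0$,
then $v$ is negative on a set of positive measure.

$\beta$) Consider the equation $(s-\cA)(x,\xi)=(x_0,\xi_0)$. Let $J(s)x_0$ be
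the solution of $(s-\cL)w=x_0$ with $w(L)=w'(L)=0$. The map $s\mapsto J(s)$ is
entire, with values in the bounded operators from $X$ to $\mathrm H^2(0,L)$.
The differential equation and the condition at $L$ give $x=y\varphi+J(s)x_0$
for a scalar $y$. The two remaining conditions are
\[
(N-k)y+\ell\xi=-B_0J(s)x_0,\qquad -y+q\xi=\xi_0 .
\]
The determinant of this system is $E(s)$. Hence the spectrum of $\cA$ is the
zero set of $E$, and $E(s)(s-\cA)^{-1}$ extends to an entire function.

By Lemma~\ref{lem:factor}, the only spectral values in $\re s\ge-\nu_2$ are
$-\lambda_1$ and $-\mu_1$. They are simple poles of the resolvent if they are
distinct, and form a pole of order at most two otherwise. Split off the
corresponding finite-dimensional spectral subspace. On the complementary
subspace, the semigroup is analytic, so its growth bound equals its spectral
bound, which is at most $-\nu_2<-\alpha_*$. This proves $\beta$.

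$\gamma$) Theorem~\ref{thm:limits}$\beta$ shows that $\alpha\le\alpha_*$ is
necessary. Parts $\alpha$ and $\beta$ show that order one then suffices. If
$\alpha\le\nu_1$, the compensator $K=0$ is feasible. If $\alpha>\nu_1$, order
zero is excluded by Theorem~\ref{thm:limits}$\gamma$.
\end{proof}

\begin{rem}
$\alpha$) The upper bound in Theorem~\ref{thm:main}$\beta$ matches the lower
bound in Theorem~\ref{thm:limits}$\beta$. So the factor $1+t$ cannot be avoided
by any admissible compensator when $\lambda_1=\mu_1$.

$\beta$) Neither $\{x\ge0,\ \xi\ge0\}$ nor $\{x\ge0,\ \xi\le0\}$ is invariant
in closed loop. There is thus no conflict with the negative results of
\cite{Rami,Binid,PW}.

$\gamma$) Nonnegativity persists under nonnegative distributed sources. Indeed,
the block $T_{11}(t):X\to X$ of $T(t)$ is positive, and a source $d$ adds
$\int_0^tT_{11}(t-\tau)d(\tau)\,d\tau$ to $x(t)$. Taking $d=\tilde cx$ and
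iterating shows that the same controller remains admissible when $c$ is
replaced by $c+\tilde c$, for any continuous $\tilde c\ge0$.

$\delta$) The state feedback $u=\kappa x(0,t)$ achieves any margin
$\alpha<\lambda_1$. It suffices to take $\kappa=N(-\alpha)/P(-\alpha)$, because
the positive function $\varphi(\cdot,-\alpha)$ is then the principal
eigenfunction of the closed loop. The additional bound $\mu_1$ is the price of
measuring at the far end, and it can be decisive. For $x_t=x_{zz}-2x_z+x$ on
$(0,1)$ with $\theta_0=\theta_L=0$, the eigenfunction $(1-z)e^z$ gives
$\mu_1=0$. The eigenfunction $e^z\sin\omega z$, with $\tan\omega=-\omega$ and
$\omega\in(\pi/2,\pi)$, gives $\lambda_1=\omega^2>0$. This system is positively
stabilizable by state feedback, but by no compensator.
\end{rem}

\subsection{Pure diffusion system}
For \eqref{eq:pure}, we have $\lambda_j=\mu_j=(2j-1)^2\alpha_*$, with
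$\alpha_*=\pi^2D_a/(4L^2)$.

\begin{thm}\label{thm:pure}
For system \eqref{eq:pure}, the controller \eqref{eq:explicit} keeps the state
nonnegative for all $x_0\ge0$, and the closed-loop growth bound is $-\alpha_*$.
No input that keeps a nonzero state nonnegative gives a faster exponential
rate. The transfer function of this controller,
\begin{equation}\label{eq:Kpure}
K(s)=\frac{\pi}{2L}\,\frac{3\alpha_*-s}{5\alpha_*+s},
\end{equation}
is the unique solution of $\mathbf O_{\alpha_*}$.
\end{thm}
\begin{proof}
Rescale $z$, $t$ and $u$ by the factors $\pi/(2L)$, $\alpha_*$ and $2L/\pi$. We
may then assume $D_a=1$, $L=\pi/2$ and $\alpha_*=1$. For $s=-\omega^2$,
\[
N=-\omega\sin\frac{\pi\omega}2,\qquad P=Q=\cos\frac{\pi\omega}2,\qquad
S=\frac1\omega\sin\frac{\pi\omega}2 .
\]
The nodes are $-1,-1,-9$, with $S(-1)=1$, $S'(-1)=\frac12$ and
$S(-9)=-\frac13$. Formulas \eqref{eq:params} give $\eta=\frac1{24}$, $k=1$,
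$b=5$ and $\ell=8$. All the claims except uniqueness now follow from
Theorems~\ref{thm:main} and \ref{thm:limits}$\alpha$.

For uniqueness, let $K$ be admissible, of order at most one, and with margin
$1$. The function $H=P^2/(N+K)-S$ is meromorphic and belongs to $\CM$. For
$x_0=\cos z$ we have $V_0=V_1=1/(s+1)$. Then \eqref{eq:moment} and \eqref{eq:v}
give
\[
\hat m=\frac{m(0)}{s+1}+\frac{1+H}{(s+1)^2}.
\]
Since $\hat m$ is holomorphic on $\re s>-1$, so is $H$. By Landau's theorem,
$H\ge0$ on $(-1,\infty)$. As $S(-1)=1$, the function $N+K=P^2/(S+H)$ vanishes
at least twice at $-1$. Thus $K(-1)=1$ and $K'(-1)=-\frac12$. Consequently, for
some real $b\ne1$,
\[
K(s)=\frac{3-b}2+\frac{(b-1)^2}{2(s+b)}
=\frac{1-s}2+\frac{(s+1)^2}{2(s+b)} .
\]
If $b<3$, then $K(\infty)>0$, and $H=(1-KS)/(N+K)$ is negative for large $s$.
So $b\ge3$, and $K<0$ on $(-\infty,-b)$.

For $s=-\omega^2$ with $\omega>0$,
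\[
N+K=\frac{(\omega-1)^2}2+\omega\Bigl(1-\sin\frac{\pi\omega}2\Bigr)
+\frac{(s+1)^2}{2(s+b)} .
\]
Hence the zero at $-1$ is exactly double, and $N+K>0$ on $(-b,-1)$. Moreover,
$N+K\to-\infty$ as $s$ increases to $-b$, whereas $N+K$ is unbounded above as
$s\to-\infty$. So $N+K$ has a largest zero $-\omega_0^2$ in $(-\infty,-b)$,
with $\omega_0>0$, and it is negative on $(-\omega_0^2,-b)$. The function $H$
has no pole in $(-\omega_0^2,\infty)$. By Landau's theorem, it is nonnegative
there.

If $P(-\omega_0^2)\ne0$, then $H\to-\infty$ as $s$ decreases to $-\omega_0^2$,
which is impossible. So $\omega_0$ is an odd integer. Since
$\omega_0\sin(\pi\omega_0/2)=K(-\omega_0^2)<0$, we have
$\omega_0\in\{3,7,11,\dots\}$. If $\omega_0\ge7$, then $N+K$ does not vanish at
$-25$, whereas $P$ does. This gives $H(-25)=-S(-25)=-\frac15$, a contradiction.
Therefore $\omega_0=3$ and $K(-9)=-3$, which forces $b=5$.
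\end{proof}

\begin{rem}
The compensator \eqref{eq:Kpure} is stable, and $|K(s)|\le\pi/(2L)$ for
$\re s\ge0$. The optimal static gain \eqref{eq:kappa} is larger than this as
soon as $\alpha\ge4\alpha_*/9$, even though that law has access to $x(0,t)$.
The zero of $K$ at $3\alpha_*$ has a simple meaning. When the sensor first
detects heat, the controller injects heat, and it starts to extract heat only
later.
\end{rem}

\subsection{Discretized system}
For the model \eqref{eq:disc},
\[
\lambda_1=\mu_1=\alpha^{(n)}:=\frac{4D_a}{h^2}\sin^2\frac{\pi}{4n-2}.
\]
This is the threshold denoted by $-\alpha_f^{(n)}$ in \cite[Section 3]{PW},
where it is shown to be out of reach of the feedback $u=\kappa x_1$.

\begin{thm}\label{thm:discrete}
Let $n\ge4$, and let $b^{(n)},k^{(n)},\ell^{(n)}$ be given by \eqref{eq:params}
for the model \eqref{eq:disc}. The controller \eqref{eq:controller} with these
parameters keeps $x$ nonnegative whenever $x_0\ge0$ and $\xi_0\le0$. The
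closed-loop matrix has spectral abscissa $-\alpha^{(n)}$. If $x_0$ has positive
entries, no input that keeps $x$ nonnegative gives a faster exponential rate.
As $n\to\infty$, the parameters converge to those of \eqref{eq:explicit}.
\end{thm}
\begin{proof}
Let $x^\circ$ solve the first $n-1$ equations of \eqref{eq:disc} with $u=0$ and
$x^\circ_n\equiv0$, starting from the first $n-1$ entries of $x_0\ge0$. Then
$x^\circ\ge0$. Hence $V_0=\hat x_1^\circ$ and
$V_1=\hat x^\circ_{n-1}/h+hx_{0,n}/D_a$ belong to $\CM$. Moreover,
\[
(sI-A^{(n)})(\hat x-\hat x^\circ)
=\frac{D_a}h\,(\hat u\,\mathbf e_1+V_1\mathbf e_n).
\]
By Cramer's rule, the entries $(1,1)$, $(1,n)$, $(n,1)$ and $(n,n)$ of
$(D_a/h)(sI-A^{(n)})^{-1}$ are $P/N$, $1/N$, $1/N$ and $Q/N$. So
\eqref{eq:ends} holds, and \eqref{eq:v} and \eqref{eq:xi0} follow as before.
Lemmas~\ref{lem:cm} and \ref{lem:factor} now give $v\ge0$.

The components $x_2,\dots,x_n$ form a positive system driven by $v$. They are
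therefore nonnegative and dominate the free motion of that system. Its matrix
is Metzler and irreducible, with Perron eigenvalue $-\alpha^{(n)}$. This gives
the bound on the rate for arbitrary inputs.

The characteristic polynomial of the closed-loop matrix is a constant multiple
of $E$. Its spectral abscissa is thus $-\alpha^{(n)}$, by
Lemma~\ref{lem:factor}.

Finally, the parameters \eqref{eq:params} are continuous functions of
$\lambda_1$, $\lambda_2$, $S(-\lambda_1)$, $S'(-\lambda_1)$ and
$S(-\lambda_2)$. The formulas in the Appendix show that these five numbers
converge to their values for \eqref{eq:pure}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a one-dimensional diffusion system with the actuator and the sensor at
opposite ends, we have solved the problem of positive stabilization by linear
time-invariant output feedback. The best margin is $\min\{\lambda_1,\mu_1\}$,
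and one controller state is enough to attain it, whatever the coefficients. The
design needs three eigenvalues and three interpolation data. For pure diffusion
it gives the closed-form law \eqref{eq:explicit}, which is the only optimal
first-order compensator and is the limit of its discretized counterparts.

Two questions remain. When $\mu_1<\lambda_1$, we have proved the bound $\mu_1$
only for linear time-invariant compensators, and time-varying or nonlinear laws
may exceed it. Also, an interior sensor introduces zeros in the plant transfer
function, and we do not know whether order one still suffices in that case.

\appendix
\section{The approximate model: additional details}
Write $s=-(4D_a/h^2)\sin^2(\vartheta/2)$, so that
$2+sh^2/D_a=2\cos\vartheta$. The tridiagonal Toeplitz matrix of size $j$ with
diagonal $2\cos\vartheta$ and off-diagonal entries $-1$ has determinant
$W_j=\sin((j+1)\vartheta)/\sin\vartheta$. Expanding with respect to the corner
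entries gives
\begin{gather*}
hN=W_n-2W_{n-1}+W_{n-2}=-2\tan(\vartheta/2)\sin(n\vartheta),\\
P=Q=W_{n-1}-W_{n-2}=\frac{\cos((n-\frac12)\vartheta)}{\cos(\vartheta/2)},\\
S=hW_{n-2}=\frac h2\left(\frac{\sin((n-\frac12)\vartheta)}{\sin(\vartheta/2)}
-\frac{\cos((n-\frac12)\vartheta)}{\cos(\vartheta/2)}\right).
\end{gather*}
These are polynomials in $s$ of degrees $n$, $n-1$ and $n-2$, with positive
leading coefficients. Their zeros $-\nu_j$, $-\lambda_j=-\mu_j$ and $-\delta_j$
correspond, respectively, to
\[
\vartheta=\frac{(j-1)\pi}{n}\ \ (j\le n),\qquad
\vartheta=\frac{(2j-1)\pi}{2n-1}\ \ (j\le n-1),\qquad
\vartheta=\frac{j\pi}{n-1}\ \ (j\le n-2).
\]
This proves \eqref{eq:interlace} and \eqref{eq:product}. Identity
\eqref{eq:det} follows from
$\sin(n\vartheta)\sin((n-1)\vartheta)
=\cos^2(\vartheta/2)-\cos^2((n-\frac12)\vartheta)$.

Evaluating and differentiating the last expression of $S$ gives
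\[
S(-\lambda_j)=(-1)^{j-1}\sqrt{\frac{D_a}{\lambda_j}},\qquad
S'(-\lambda_1)=\frac{S(-\lambda_1)}{2\lambda_1}
\Bigl(1-(2n-1)\tan^2\frac\pi{4n-2}\Bigr).
\]
As $n\to\infty$, we have $\lambda_j\to(2j-1)^2\pi^2D_a/(4L^2)$, and the last
bracket tends to $1$. The limits are the corresponding values for
\eqref{eq:pure}.

\end{document}
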